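\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much of a Database Must a Private Algorithm Read?\\ Tight Bounds for Counting Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
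\maketitle

\begin{abstract}
Blocki, Fichtenberger, Grigorescu and Mukherjee showed that a differentially private algorithm may have to read almost all of a database that a non-private algorithm only needs to sample. Their example is a family of counting queries on secret-shared rows. We determine the worst-case size of this effect for counting queries of every locality. Suppose that each of polynomially many counting queries depends on $k$ out of $d$ binary attributes. For all $2\le k\le d$ and every error $\alpha$ between $d^{-1/2}$ and a small constant, the number of entries that a private algorithm must read, in the worst case over such families, is
\[
\tilde\Theta\big(\min\{kd/\alpha^4,\ d^{3/2-1/(2k)}/\alpha^2\}\big),
\]
whereas $\tilde O(d/\alpha^2)$ entries suffice without privacy. At constant error, the price of privacy is therefore $\min\{k,\sqrt d\}$ up to logarithmic factors. For each fixed $k$, the worst case is attained by the $k$-way marginals of unencoded data. At constant error these can be released privately after reading $\tilde O(d)$ entries, but only by an adaptive algorithm.
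\end{abstract}

\section{Introduction}

An analyst of a large sensitive dataset would like to reveal little about each individual and to read little of the data. The first goal is formalized by \emph{differential privacy} (DP)~\cite{DMNS06} and the second by \emph{sublinear algorithms}. Sampling helps with both~\cite{BBG18}, and tunable approximations of a single low-sensitivity number can be made private at modest cost~\cite{BGMZ23}. Blocki, Fichtenberger, Grigorescu and Mukherjee~\cite{BFGM25} proved that the goals can nevertheless conflict. They built a problem of size $m$ that can be solved with $\tilde O(m^{2/3})$ queries and can be solved privately, but for which every private algorithm makes $\tilde\Omega(m)$ queries. Their database is stored under a secret sharing scheme designed to make partial rows useless. This leaves two questions. Does the conflict arise for standard statistics of unencoded data? And what feature of a problem determines how severe it is? We answer both for counting queries.

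{\bfseries Existing Bounds for Counting Queries. }A database $X\in\{\pm1\}^{n\times d}$ has one row $x_i$ per individual. A predicate $f:\{\pm1\}^d\to\{\pm1\}$ defines the counting query $f(X)=\frac1n\sum_i f(x_i)$, and a \emph{workload} is a finite family of predicates. The standard example is the workload of \emph{$k$-way marginals}, which asks how often each set of $k$ attributes takes each of its $2^k$ values. A workload of polynomial size can be answered privately with error $\alpha$ from $\tilde O(\sqrt d/\alpha^2)$ rows~\cite{HR10}, and this is optimal in general~\cite{BUV18}. Reading these rows takes $\tilde O(d^{3/2}/\alpha^2)$ queries. Without privacy one samples $\tilde O(1/\alpha^2)$ rows, which takes $\tilde O(d/\alpha^2)$ queries. For one-way marginals, sampling each column separately closes this gap of $\sqrt d$~\cite{CSOK23}. For the workload of~\cite{BFGM25}, the whole gap is real.

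{\bfseries Our Model. }We use the model of~\cite{BFGM25}. An \emph{attribute query} reads one entry of $X$. Attribute queries may be adaptive and may be spread over the rows in any way. Privacy constrains the output, while the positions read remain secret. A workload is \emph{$k$-local} if each of its predicates depends on at most $k$ attributes.

{\bfseries Secret sharing arguments do not reach marginals. }The proof in~\cite{BFGM25} discards every row of which only a small part was read. For $k$-way marginals, any $k$ entries of a row are useful, and $t$ entries contribute to $\binom tk$ tables at once. Moreover, an algorithm can inspect a few rows non-privately and let them guide its remaining reads. We will see that both possibilities give polynomial savings, so a tight lower bound has to account for them.

{\bfseries Our Contribution. }Define
\[
Q(k,\alpha)=\min\Big\{\frac{kd}{\alpha^4},\ \frac{d^{3/2-1/(2k)}}{\alpha^2}\Big\}.
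\]

\begin{theorem}[Informal Theorem]\label{thm:informal}
Let $2\le k\le d$ and let $\alpha\ge d^{-1/2}$ be at most a small constant. Consider $(1,1/n)$-DP algorithms with error $\alpha$, where $\sqrt d\,\mathrm{polylog}(d)/\alpha^2\le n\le \mathrm{poly}(d)$.
\begin{enumerate}
\item Every $k$-local workload of polynomial size can be answered with $\tilde O(Q(k,\alpha))$ attribute queries.
\item Some $k$-local workload of size at most $d^2$ requires $\tilde\Omega(Q(k,\alpha))$ attribute queries. For each fixed $k$, so does the workload of $k$-way marginals.
\item For fixed $k$ and constant $\alpha$, non-adaptive algorithms for $k$-way marginals require $\tilde\Omega(d^{3/2-1/(2k)})$ attribute queries.
\end{enumerate}
\end{theorem}

The formal statements are Theorems~\ref{thm:lower}, \ref{thm:nonadaptive} and~\ref{thm:upper} and Corollary~\ref{cor:marginals}. They have three consequences.

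First, at constant error the worst-case price of privacy is $\tilde\Theta(\min\{k,\sqrt d\})$. The full separation of~\cite{BFGM25} already occurs at locality $\sqrt d$, and it cannot occur at a polynomially smaller locality. For polylogarithmic locality, a private algorithm needs to read only $\tilde O(d)$ entries, even when it needs the database to contain $\tilde\Omega(d^{3/2})$.

Second, marginals themselves exhibit the conflict for every fixed $k\ge2$ once the error is polynomially small. For example, take $\alpha=d^{-1/4}$ and a database of the smallest size allowed above, $m=nd=\tilde\Theta(d^2)$. Then $\tilde O(m^{3/4})$ queries suffice without privacy, while the private complexity is $\tilde\Theta(m^{1-1/(4k)})$.

Third, privacy creates a polynomial advantage for adaptivity. Two-way marginals at constant error take $\tilde O(d)$ queries if the algorithm is non-private or adaptive, and $\tilde\Omega(d^{5/4})$ queries if it is private and non-adaptive.

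Our lower bounds also bound running time, whatever the output format. Our upper bounds concern queries only, since the algorithms search over small synthetic databases. We do not optimize constants or logarithms. In particular, our lower bounds need a small constant error, whereas that of~\cite{BFGM25} allows error $1/3$.

\subsection{Technical Overview}

{\bfseries Heavy rows and light rows. }A fingerprinting argument shows that an accurate output has total correlation about $N=\sqrt d/\alpha^2$ with the rows. Call a row \emph{heavy} if it is queried at least $s$ times. Privacy limits each heavy row to correlation $\tilde O(1)$, and $q$ queries create at most $q/s$ heavy rows. We charge the other rows for their Fisher information. Our hard distribution plants small biases on a sparse random set of $\Theta(d/\alpha^2)$ parities. For suitable $s$, each of the first $s$ queries to a row yields information $\tilde O(1+N/s)$ on average. Together these facts give $q=\tilde\Omega(N\min\{s,N\})$.

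{\bfseries The algorithm chooses which rows are heavy. }It makes this choice after seeing parts of the rows, so the light rows are a biased selection and their contributions need not cancel. We control this bias for all possible heavy sets at once, by a Gaussian change of measure. The planted distribution is defined through a sine so that Gaussian smoothing maps the family into itself. To handle large $k$, we compose it with a secret sharing scheme in which each secret bit is a sparse parity.

{\bfseries Sharing entries between predicates. }Our algorithms build on boosting for queries~\cite{DRV10}. Each estimate uses a hidden $d^{-1/2}$ fraction of the rows. To share entries between estimates, each row exposes each attribute with probability $d^{-1/(2k)}$. The resulting samples are strongly correlated. We prove that they still amplify privacy essentially as independent samples would, provided that no attribute is used too often. We enforce this condition by splitting popular attributes into copies.

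{\bfseries Looking ahead without privacy. }Almost all estimates in the boosting algorithm are discarded. A non-private pilot sample predicts which ones, so they need not be computed. The pilot determines what is read, but it changes the output only with negligible probability. This gives the bound $kd/\alpha^4$.

\section{Related Work}

The closest work is~\cite{BFGM25}, from which we take the model and the idea of hiding fingerprints behind secret sharing. Fingerprinting lower bounds originate in~\cite{BUV18}. We use the correlation form of~\cite{DSSUV15} and the score attack of~\cite{CWZ23}. Information bounds for estimation from a few bits per sample appear in~\cite{BHO20,ACST23}, and hypercontractivity and hidden matchings were used for communication lower bounds in~\cite{GKKRW07}. Our choice of sparse parities follows the pattern of covering arguments for subsampled Fourier matrices~\cite{RV08}. The change of measure is a PAC-Bayesian device~\cite{Cat07}, and the encoding is a sparse version of coset coding~\cite{OW84}.

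Chen, Song, \"Ozg\"ur and Kairouz~\cite{CSOK23} showed that hidden coordinate sampling amplifies privacy for mean estimation. This is the case $k=1$, in which different answers use independent samples. Amplification by missing entries is studied in~\cite{RPS26}. Subsampling speeds up individual answers in~\cite{FRR20}, and lazy sampling speeds up the search over the workload in~\cite{HCL26}. Our use of the pilot sample is a form of thinning~\cite{LS79}.

Other private sublinear algorithms are given in~\cite{BGMZ23,Tet22,FGMS26}. Separations in space complexity are proved in~\cite{DSWZ23,ELM26}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. The notations $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\log(nd)$. Two databases of the same size are \emph{neighbors} if they agree outside one row.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
An algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(X)\in S]\le \ee^{\eps}\Pr[\cA(X')\in S]+\delta$ for all neighbors $X,X'$ and all events $S$.
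\end{definition}

\begin{definition}[Accuracy]
An algorithm is $(\alpha,p)$-accurate for a workload $\cW$ if on every $X$, with probability at least $1-p$, it outputs numbers $(a_f)_{f\in\cW}$ with $\max_f|a_f-f(X)|\le\alpha$.
\end{definition}

If an algorithm is within total variation distance $\eta$ of a $(1,\delta)$-DP algorithm on every input, then it is $(1,\delta+4\eta)$-DP. Besides the Chernoff, Hoeffding and Bernstein bounds, we use the following results.

\begin{theorem}[Standard Tools]\label{thm:tools}\leavevmode
\begin{enumerate}
\item \textup{(Hypercontractivity~\cite{OD14})} A polynomial $F$ of degree $\kappa$ in uniform signs satisfies $\|F\|_p\le(p-1)^{\kappa/2}\|F\|_2$ for $p\ge2$.
\item \textup{(Gaussian concentration~\cite{BLM13})} If $F$ is $C$-Lipschitz and $g\sim\cN(0,\tau^2I)$, then $\log\E\ee^{F(g)}\le\E F(g)+\tau^2C^2/2$.
\item \textup{(Finner~\cite{Fin92})} Let each $F_c\ge0$ be a function of the variables in a subset $V_c$ of a finite family of independent variables. If $\omega_c\ge0$ and $\sum_{c:v\in V_c}\omega_c\le1$ for every variable $v$, then $\E\prod_cF_c^{\omega_c}\le\prod_c(\E F_c)^{\omega_c}$.
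\item \textup{(Freedman~\cite{Fre75})} A sum of martingale differences bounded by $R$ in absolute value, whose conditional variances sum to at most $V$, has absolute value at least $x$ with probability at most $2\exp(-x^2/(2V+2Rx))$.
\item \textup{(Subsampling~\cite{BBG18})} Running a $(1,\delta)$-DP algorithm on $n_0$ out of $n$ rows, sampled without replacement, is $(\log(1+(\ee-1)n_0/n),\ \delta n_0/n)$-DP.
\end{enumerate}
\end{theorem}

\section{Sparse Parity Fingerprinting Distributions}\label{sec:fp}

This section constructs the hard distribution. Throughout, $h$ is sufficiently large, $1\le\kappa\le2\log h$, and $1/(20\sqrt h)\le\alpha\le\alpha_0:=10^{-7}$. Set
\[
\gamma=10^{-4},\qquad \sigma=\alpha/\gamma,\qquad
\Delta=\begin{cases}1&\text{if }\kappa=1,\\ \lfloor\gamma/\sigma^2\rfloor&\text{if }\kappa\ge2,\end{cases}
\qquad N=\frac{\sqrt{h\Delta}}{\sigma}.
\]
Thus $\sigma^2\Delta\le\gamma$ and $N\ge1000\sqrt h$. For $\kappa\ge2$ we have $N=\Theta(\sqrt h/\alpha^2)$.

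A row is a pair $x=(u,y)\in\{\pm1\}^h\times\{\pm1\}^h$. Let $\Gamma$ be the set of pairs $e=(j,I)$ with $j\in[h]$, $I\subseteq[h]$ and $|I|=\kappa-1$. Write $u_I=\prod_{i\in I}u_i$ and $\chi_e(x)=y_ju_I$. Each $j$ occurs in $M=\binom h{\kappa-1}$ pairs, and $\Delta\le\min\{h,M\}$. For a distribution $\mu$ on rows let $\hat\mu(e)=\E_\mu\chi_e$. We write $U$ for the uniform distribution, and inequalities between distributions are pointwise.

\begin{lemma}\label{lem:sparse}
There is a set $H\subseteq\Gamma$, with exactly $\Delta$ pairs for each $j$, such that for every integer $t\ge1$ and every distribution $\mu\le\ee^tU$,
\[
\sum_{e\in H}\hat\mu(e)^2\le\Psi(t):=Ct\log^3h\,\Big(1+\Delta\,(2\kappa t/h)^{\kappa-1}\Big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $F=\sum_{e\in\Gamma}\hat\mu(e)\chi_e$. Hypercontractivity gives $\|F\|_2^2=\E_\mu F\le\ee^{1/2}\|F\|_{2t}\le\ee^{1/2}(2t)^{\kappa/2}\|F\|_2$. Hence
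\begin{equation}\label{eq:level}
\sum_{e\in\Gamma}\hat\mu(e)^2\le3(2t)^\kappa.
\end{equation}

Next fix $\tau\in\{1,\frac12,\frac14,\dots\}$ and approximate $\mu$ by multiplicative weights. Start from $\nu=U$. While some $e\in\Gamma$ and sign $b$ satisfy $b(\hat\mu(e)-\hat\nu(e))>\tau$, multiply $\nu$ by $\exp(\tau b\chi_e)$ and normalize. By Hoeffding's lemma, each step lowers $\mathrm{KL}(\mu\|\nu)$ by at least $\tau^2/2$. The divergence starts at most $t$, so there are at most $2t/\tau^2$ steps. The final $\nu$ therefore lies in a family, independent of $\mu$, of size at most $B_{t,\tau}=(2|\Gamma|+1)^{2t/\tau^2}$. The set $G_\nu=\{e:|\hat\nu(e)|\ge2\tau\}$ contains $\{e:|\hat\mu(e)|\ge3\tau\}$ and is contained in $\{e:|\hat\mu(e)|\ge\tau\}$. By~\eqref{eq:level}, $|G_\nu|\le3(2t)^\kappa/\tau^2$.

For each $j$, form $\Delta$ disjoint groups of $\lfloor M/\Delta\rfloor$ pairs $(j,I)$. Independently, put one uniform element of each group into $H$. Any fixed $G\subseteq\Gamma$ satisfies $\E\ee^{|G\cap H|}\le\exp(4\Delta|G|/M)$. Since $\sum_{t,\tau}B_{t,\tau}^{-2}<1$, Markov's inequality and a union bound give a choice of $H$ with
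\[
|G_\nu\cap H|\le4\Delta|G_\nu|/M+3\log B_{t,\tau}
\]
for all $t$, all $\tau$ and all $\nu$ in the corresponding family. Now $M\ge(h/\kappa)^{\kappa-1}$ and $\log|\Gamma|=O(\log^2h)$, so
\[
\tau^2\,\big|\{e\in H:|\hat\mu(e)|\ge3\tau\}\big|=O\big(\Delta t(2\kappa t/h)^{\kappa-1}+t\log^2h\big).
\]
Sum this over the $O(\log h)$ values $\tau\ge1/(2h)$. The remaining coefficients are smaller than $3/h$ and contribute $O(1)$, as $|H|\le h^2$.
\end{proof}

Fix this $H$. For $\theta\in\R^H$ write $\theta_j(u)=\sum_{I:(j,I)\in H}\theta_{j,I}u_I$.

\begin{definition}[Fingerprinting Distribution]
Let $\theta\in\R^H$ and $0<\rho\le1/2$. Under $P_\theta^\rho$, the vector $u$ is uniform, and given $u$ the signs $y_j$ are independent with means $\rho\sin\theta_j(u)$. We abbreviate $P_\theta=P_\theta^{1/4}$.
\end{definition}

The \emph{score} $\psi_\theta(x)=\nabla_\theta\log P_\theta^\rho(x)$ has coordinates
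\[
\psi_\theta(x)_{j,I}=\xi_ju_I,\qquad \xi_j=\frac{\rho y_j\cos\theta_j(u)}{1+\rho y_j\sin\theta_j(u)}.
\]
Given $u$, the $\xi_j$ are independent, lie in $[-1,1]$ and have mean zero. If $g\sim\cN(0,\tau^2I)$, then for each $u$ the variables $g_j(u)$ are independent $\cN(0,\tau^2\Delta)$. Therefore
\begin{equation}\label{eq:smooth}
\E_gP^{\rho}_{\theta+g}=P_\theta\qquad\text{when }\rho=\tfrac14\ee^{\tau^2\Delta/2}\le\tfrac12 .
\end{equation}
For a function $A$ on rows and a measure $P$, write $P(A)=\sum_xP(x)A(x)$.

\begin{lemma}\label{lem:fisher}
Let $t\ge1$ be an integer and let $A$ take values in $[\ee^{-t},1]$. Then $\|\nabla_\theta\log P_\theta^\rho(A)\|^2\le\Psi(t)$ for all $\theta$ and all $\rho\le1/2$.
\end{lemma}

\begin{proof}
The gradient is $\E_\mu\psi_\theta$, where the distribution $\mu\propto AP_\theta^\rho$ satisfies $\mu\le\ee^tP_\theta^\rho$. Map a row $(u,y)$ to $(u,y')$, where the $y'_j$ are independent signs with means $\xi_j$. This random map sends $P_\theta^\rho$ to $U$, so it sends $\mu$ to some $\mu'\le\ee^tU$. Since $\hat\mu'(e)=\E_\mu\psi_\theta(x)_e$, Lemma~\ref{lem:sparse} applies.
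\end{proof}

We test outputs against the score after projecting them onto the closed convex set
\[
\cK=\Big\{v\in\R^H:\ \|v\|\le1\text{ and }\sum_jv_j(u)^2\le10\text{ for all }u\Big\}.
\]

\begin{lemma}[Fingerprinting Lemma]\label{lem:fp}
Draw $\theta\sim\cN(0,\sigma^2I)$ and then $n\ge\alpha^{-2}$ independent rows from $P_\theta$. Let $a$ be the output of an algorithm that is $(\alpha,0.35)$-accurate for $\{\chi_e\}_{e\in H}$. Let $v$ be the Euclidean projection of $4a/(\sigma\sqrt{|H|})$ onto $\cK$, and put $Z_i=\ip v{\psi_\theta(x_i)}$.
\begin{enumerate}
\item $\E\sum_iZ_i\ge N/5$.
\item If the algorithm is $(1,2/n)$-DP, then $\E\sum_i\max\{Z_i-\sqrt{20\log n},\,0\}\le N/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar a=(\E_{P_\theta}\chi_e)_{e\in H}$. The number $4\bar a_{j,I}-\theta_{j,I}$ is a Fourier coefficient of $\sin\theta_j(u)-\theta_j(u)$. By Bessel's inequality and $|\sin z-z|\le|z|^3/6$,
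\[
\E\|4\bar a-\theta\|^2\le\tfrac1{36}\sum_j\E\,\theta_j(u)^6\le h(\sigma^2\Delta)^3\le\gamma^2\sigma^2|H|.
\]
Replacing $\bar a$ by the empirical means $(\chi_e(X))_e$ adds at most $16|H|/n\le16\gamma^2\sigma^2|H|$ to this expectation. By Markov's inequality and accuracy, $\|4a-\theta\|\le46\gamma\sigma\sqrt{|H|}$ with probability at least $0.64$.

For fixed $u$, the variable $\sum_j\theta_j(u)^2/(\sigma^2\Delta)$ is chi-squared with $h$ degrees of freedom, so it exceeds $8h$ with probability at most $2^{h/2}\ee^{-2h}$. Also $\|\theta\|/(\sigma\sqrt{|H|})\to1$ in mean as $h\to\infty$. A union bound over $u$ gives $\theta/\|\theta\|\in\cK$ with probability $1-o(1)$. Projection is a contraction, so $\ip v{\theta/\|\theta\|}\ge0.98$ with probability at least $0.63$. This inner product is always at least $-1$, so its mean is at least $0.24$. It follows that $\E\ip v\theta\ge\sigma\sqrt{|H|}/5$. Differentiating the likelihood and applying Gaussian integration by parts,
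\[
\E\sum_iZ_i=\E\,\mathrm{div}_\theta\,\E[v\mid\theta]=\sigma^{-2}\,\E\ip v\theta\ge N/5 .
\]

For the second claim, note that $\ip v{\psi_\theta(x)}=\sum_j\xi_jv_j(u)\le\sqrt{10h}$ for every $v\in\cK$. If $v$ is independent of $x\sim P_\theta$, Hoeffding's inequality given $u$ shows that this sum exceeds $\sqrt{20\log n}$ with probability at most $1/n$. Compare the real run with one in which $x_i$ is replaced by an independent row. Privacy gives $\Pr[Z_i>\sqrt{20\log n}]\le(\ee+2)/n$. The expectation in the claim is thus at most $5\sqrt{10h}\le N/20$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\begin{theorem}[Main Lower Bound]\label{thm:lower}
Let $d$ be sufficiently large, $2\le k\le d$ and $d^{-1/2}\le\alpha\le\alpha_0$. There is a workload of at most $d^2$ parities, each of at most $k$ attributes, with the following property. For $\alpha^{-2}\le n\le\exp(d^{1/100})$, every $(1,1/n)$-DP and $(\alpha,1/3)$-accurate algorithm makes $\tilde\Omega(Q(k,\alpha))$ attribute queries in expectation on some database. The hidden factors do not depend on $k$ or $\alpha$.
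\end{theorem}

A parity of at most $k$ attributes is a signed sum of the $2^k$ cells of one $k$-way table. Marginals with error $\alpha$ therefore give parities with error at most $2^k\alpha$.

\begin{corollary}\label{cor:marginals}
For fixed $k\ge2$ and $d^{-1/2}\le\alpha\le2^{-k}\alpha_0$, the bound of Theorem~\ref{thm:lower} holds for the workload of $k$-way marginals.
\end{corollary}

Section~\ref{sec:capped} proves a lower bound for algorithms with a stronger form of access. Sections~\ref{sec:ss} and~\ref{sec:matching} transfer it to attribute queries.

\subsection{Using Capped Row Queries}\label{sec:capped}

\subparagraph*{Query Model.} An \emph{$s$-capped} algorithm may ask any yes/no question about a single row, at cost one. After paying for $s$ questions about a row, it may read that row for free.

\begin{theorem}\label{thm:capped}
Take the parameters of Section~\ref{sec:fp}. Let $\alpha^{-2}\le n\le\exp(h^{1/50})$, let $L=\log(nh)$, and let $s$ be an integer with $1\le s\le h^{1-1/(2\kappa)}/L^5$. Every $s$-capped algorithm that is $(1,1/n)$-DP and $(\alpha,1/3)$-accurate for $\{\chi_e\}_{e\in H}$ has expected cost $\Omega(N\min\{s,N\}/L^5)$ on some database.
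\end{theorem}

We first modify the algorithm by flipping each paid answer independently with probability $\zeta=1/(100n^2s^2)$. If it meets an inconsistency, it halts with an arbitrary output. Some flip occurs with probability at most $1/(100ns)$. The modified algorithm is thus $(1,2/n)$-DP and $(\alpha,0.35)$-accurate, and its expected cost has grown by at most $1/100$. Run it in the experiment of Lemma~\ref{lem:fp}, and let $q$ be its expected cost there.

\subparagraph*{Analysis.} Let $t_i\le s$ be the number of paid questions about row $i$. The set of heavy rows is $B=\{i:t_i=s\}$, and $\E|B|\le q/s$. For each paid question about row $i$, take the probability that a row equal to $x$ would produce the observed answer. Let $A_i(x)\in[\zeta^{t_i},1]$ be the product of these probabilities. Define
\[
S_i=\nabla_\theta\log P_\theta(A_i),\qquad \lambda=L^5+N/s .
\]
Apply Lemma~\ref{lem:fisher} with $t=t_i\lceil\log(1/\zeta)\rceil=O(t_iL)$. For every $\theta'$ and every $\rho\le1/2$,
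\begin{equation}\label{eq:grad}
\|\nabla_{\theta'}\log P^\rho_{\theta'}(A_i)\|^2\le t_iL^5\Big(1+\Delta\big(\tfrac{L^5s}h\big)^{\kappa-1}\Big)
=t_i\Big(L^5+\tfrac{\Delta h}s\big(\tfrac{L^5s}h\big)^\kappa\Big)\le\lambda t_i .
\end{equation}
The last step uses $(L^5s/h)^\kappa\le h^{-1/2}$ and $\Delta\sqrt h\le N$. If $t_i=0$, the gradient vanishes.

Condition on $\theta$ and on the algorithm's own coins. The probability of a transcript factors over the rows. At any time, a row that has not been read in full therefore has conditional law proportional to $A_iP_\theta$, for the current $A_i$. A paid question splits this function as $A_i=A_i^++A_i^-$, and the two answers have probabilities $P_\theta(A_i^\pm)/P_\theta(A_i)$. Consequently $P'(A_i)/P_\theta(A_i)$ is a martingale for every fixed signed measure $P'$. Each step concerns one row, chosen from the past, so \emph{products of such martingales over distinct rows are martingales}.

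\begin{lemma}\label{lem:all}
$\E\ip v{\sum_iS_i}\le\sqrt{\lambda q}$.
\end{lemma}

\begin{proof}
Taking $P'$ to be a partial derivative of $P_\theta$ shows that $\E\ip{S_i}{S_{i'}}=0$ for $i\ne i'$. By~\eqref{eq:grad}, $\E\|\sum_iS_i\|^2=\sum_i\E\|S_i\|^2\le\lambda q$. Now use $\|v\|\le1$ and the Cauchy--Schwarz inequality.
\end{proof}

The next lemma limits what the algorithm can gain by its choice of $B$.

\begin{lemma}\label{lem:select}
$-\E\ip v{\sum_{i\in B}S_i}\le N/20+1+(\log n+5)\,q/s+5\lambda q/N$.
\end{lemma}

\begin{proof}
Let $\tau^2=10/N$ and $\rho=\frac14\ee^{\tau^2\Delta/2}$. Then $\tau^2\Delta\le10\sqrt\gamma<1$, so $\rho\le1/2$. With $g\sim\cN(0,\tau^2I)$, define for $T\subseteq[n]$
\[
Y_T=\E_g\prod_{i\in T}\frac{P^\rho_{\theta+g}(A_i)}{P_\theta(A_i)} .
\]
The martingale property gives $\E Y_T=1$ for each fixed $T$. Hence $\E[n^{-|B|}Y_B]\le\sum_Tn^{-|T|}\le\ee$, and Jensen's inequality yields
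\begin{equation}\label{eq:union}
\E\log Y_B\le1+(q/s)\log n .
\end{equation}

Now fix $\theta$ and an execution, and with them $v$, $B$ and all $A_i$. Shifting the Gaussian by $-v$ and applying Jensen's inequality gives
\[
\log Y_B\ge\sum_{i\in B}\E_g\log\frac{P^\rho_{\theta-v+g}(A_i)}{P_\theta(A_i)}-\frac{\|v\|^2}{2\tau^2}.
\]
By~\eqref{eq:grad}, the function $g\mapsto\log P^\rho_{\theta-v+g}(A_i)$ is $\sqrt{\lambda s}$-Lipschitz. Gaussian concentration and~\eqref{eq:smooth} give
\[
\E_g\log P^\rho_{\theta-v+g}(A_i)\ge\log P_{\theta-v}(A_i)-\tau^2\lambda s/2 .
\]
The second derivative of $z\mapsto\log(1\pm\frac14\sin z)$ has absolute value at most $1$. Since $v\in\cK$, every row $x$ satisfies $\log(P_{\theta-v}(x)/P_\theta(x))\ge-\ip v{\psi_\theta(x)}-5$. Jensen's inequality under the law proportional to $A_iP_\theta$ then gives
\[
\log\frac{P_{\theta-v}(A_i)}{P_\theta(A_i)}\ge-\ip v{S_i}-5 .
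\]
The last three displays imply $-\ip v{\sum_{i\in B}S_i}\le\log Y_B+N/20+|B|(5+5\lambda s/N)$. Take expectations and use~\eqref{eq:union}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capped}]
For $i\notin B$, the mean of $Z_i$ given $\theta$, the coins and the transcript is $\ip v{S_i}$. Therefore
\[
\E\sum_iZ_i=\E\sum_{i\in B}Z_i+\E\Big\langle v,\sum_iS_i\Big\rangle-\E\Big\langle v,\sum_{i\in B}S_i\Big\rangle .
\]
By Lemma~\ref{lem:fp}, the left side is at least $N/5$ and the first term on the right is at most $N/20+(q/s)\sqrt{20\log n}$. Lemmas~\ref{lem:all} and~\ref{lem:select} now give
\[
N/10-1\le O(Lq/s)+\sqrt{\lambda q}+5\lambda q/N .
\]
So $q=\Omega(Ns/L)$ or $q=\Omega(N^2/\lambda)$, and in both cases $q=\Omega(N\min\{s,N\}/L^5)$. This bound tends to infinity with $h$, so it absorbs the extra cost of $1/100$.
\end{proof}

\subsection{Using a Sparse Secret Sharing Encoding}\label{sec:ss}

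We need an encoding in which each secret bit can be recovered from $b$ entries, while learning $t$ bits costs $\Omega(\min\{bt,d\})$ entries. We identify signs with elements of $\F_2$ and write $|\cdot|$ for Hamming weight.

\begin{lemma}\label{lem:code}
Let $d$ be sufficiently large and $h=\lfloor d/200\rfloor$. Let $b=1$ or $100\log d\le b\le d$. There is a matrix $G\in\F_2^{2h\times d}$ with rows of weight at most $b$ such that $|c^\top G|\ge\frac18\min\{d,b|c|\}$ for all $c\in\F_2^{2h}$.
\end{lemma}

\begin{proof}
For $b=1$, pad the identity matrix with zero columns. Otherwise let each entry be $1$ independently with probability $b/(2d)$. Some row has weight above $b$ with probability at most $d\ee^{-b/6}=o(1)$. For fixed $c$, the entries of $c^\top G$ are independent, and each is $1$ with probability $\frac12(1-(1-b/d)^{|c|})\ge\frac14\min\{1,b|c|/d\}$. The required inequality thus fails with probability at most $\exp(-\min\{d,b|c|\}/32)$. The sum over $c\ne0$ is at most $2^{d/100}\ee^{-d/32}+\sum_{w\ge1}d^w\ee^{-bw/32}=o(1)$.
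\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kappa=\min\{k,\lceil\log d\rceil\}$. Let $b=\lfloor k/\kappa\rfloor$ if this is at least $100\log d$, and $b=1$ otherwise. Then $\kappa b\le k$ and $b=\tilde\Omega(k)$. Take $h$ and $G$ from Lemma~\ref{lem:code}, and note that $G$ has full row rank. The workload consists of the parities $z\mapsto\chi_e(Gz)$ for $e\in H$.

Suppose that $\cA$ answers it with at most $q$ attribute queries in expectation on every database. Given rows $x_i\in\F_2^{2h}$, choose independent uniform solutions $z_i$ of $Gz_i=x_i$ and run $\cA$ on them. The resulting algorithm is $(1,1/n)$-DP and $(\alpha,1/3)$-accurate for $\{\chi_e\}_{e\in H}$. We implement it as an $s$-capped algorithm, where
\[
s=\big\lfloor\min\{d/b,\ h^{1-1/(2\kappa)}/L^5\}\big\rfloor\ge1 .
\]

For $T\subseteq[d]$, let $W_T$ be the space of all $c$ such that $c^\top G$ is supported in $T$. Suppose that $\cA$ has read the entries $T$ of $z_i$ and requests a new entry $j$. If $W_{T\cup\{j\}}=W_T$, this entry is uniform given $x_i$ and the previous entries, so we toss a coin. Otherwise the dimension grows by one. In that case we pick $c\in W_{T\cup\{j\}}\setminus W_T$ and ask for $c^\top x_i=c^\top Gz_i$, which determines the entry. If $\cA$ reads the set $T$ in total, the row costs $\min\{s,\dim W_T\}$.

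This cost is at most $8|T|/b$. If $|T|\ge d/8$, that follows from $s\le d/b$. If $|T|<d/8$, every vector of $W_T$ has weight at most $8|T|/b$ by Lemma~\ref{lem:code}, and a linear space always contains a vector whose weight is at least its dimension.

Theorem~\ref{thm:capped} now gives $q=\tilde\Omega(\min\{bsN,\,bN^2\})$. We have $N=\Theta(\sqrt d/\alpha^2)$ and $b=\tilde\Omega(k)$. Also $d^{1/(2\kappa)}\le2d^{1/(2k)}$, so $bs=\tilde\Omega(d^{1-1/(2k)})$. Hence $q=\tilde\Omega(Q(k,\alpha))$.
\end{proof}

\subsection{Using a Hidden Matching}\label{sec:matching}

An algorithm is \emph{non-adaptive} if the positions it reads depend only on its coins.

\begin{theorem}\label{thm:nonadaptive}
Fix $k\ge2$, let $d$ be sufficiently large, and let $\alpha_0^{-2}\le n\le\exp(d^{1/100})$. Every non-adaptive $(1,1/n)$-DP algorithm that is $(2^{-k}\alpha_0,1/3)$-accurate for $k$-way marginals makes $\tilde\Omega(d^{3/2-1/(2k)})$ attribute queries in expectation.
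\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:capped} with $\kappa=1$, $h=\lfloor d/k\rfloor$, $\alpha=\alpha_0$ and $s=\lfloor\sqrt h/L^5\rfloor$, where it gives cost $\tilde\Omega(d)$. Choose disjoint $k$-sets $I_1,\dots,I_h\subseteq[d]$ uniformly at random, the same for all rows. Encode each row $(u,y)$ by an independent uniform $z\in\{\pm1\}^d$ subject to $z_{I_j}=y_j$ for all $j$. Running the algorithm on the encoded rows privately estimates the means of the $y_j$ with error $\alpha_0$.

The simulation needs a question only when some $I_j$ is read completely within a row. Suppose that the algorithm reads $t$ positions of that row. These positions are independent of the sets $I_j$, so the expected cost of the row is at most
\[
\min\{s,\ d(t/d)^k\}\le(s/d)^{1-1/k}\,t\le d^{-1/2+1/(2k)}\,t .
\]
Summing over rows, the expected number $q$ of attribute queries satisfies $q\,d^{-1/2+1/(2k)}=\tilde\Omega(d)$.
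\end{proof}

\section{Upper Bound}\label{sec:upper}

\begin{theorem}[Main Upper Bound]\label{thm:upper}
Let $\cW$ be a $k$-local workload with $1\le k\le d$. Let $\alpha,\eps\in(0,1]$ and $\delta\in(0,1/2]$, and put $\ell=\lceil C_0\log(d|\cW|/(\alpha\delta))\rceil$ for a sufficiently large absolute constant $C_0$. For every $n\ge4\ell^4\sqrt d/(\eps\alpha^2)$, there is an $(\eps,\delta)$-DP and $(5\alpha,1/10)$-accurate algorithm for $\cW$ that always makes $O(\ell^7Q(k,\alpha))$ attribute queries.
\end{theorem}

We call a probability \emph{negligible} if it is at most $(d|\cW|\ell/\alpha)^{O(1)}\ee^{-\Omega(\ell)}$, with absolute implied constants. By the choice of $C_0$, the negligible terms below sum to at most $\delta/10$, and $\ell$ exceeds any absolute constant we need.

\subsection{Amplification with Shared Samples}

Let $\cC$ be a finite set of \emph{cells}. A \emph{wiring of width $w$} attaches each cell $c$ to a set $V_c$ of exactly $w$ \emph{ports}. A row will open a random set of ports and contribute to those cells whose ports are all open. In the next lemma, $\cL$ will be the likelihood ratio between the outputs with and without that row.

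\begin{lemma}[Amplification Lemma]\label{lem:amp}
Let $w\le\ell-2$, and let $S$ contain each port independently with probability $r$. Let $(Y_c)_{c\in\cC}$ be independent variables with mean zero, variances $\nu_c$, and $|Y_c|\le\ell^{-2}$. Suppose that
\[
\sum_{c:v\in V_c}\nu_c\le\ell^{-3}\ \text{ for every port }v,\qquad\text{and}\qquad r^{2w}\sum_c\nu_c\le\ell^{-3}.
\]
Then $\cL=\E_S\prod_{c:V_c\subseteq S}(1+Y_c)$ satisfies $\E\cL^2\le\ee$ and $\Pr[|\cL-1|>1/(3\ell)]\le(3|\cC|+2)\ee^{-\Omega(\ell)}$.
\end{lemma}

\begin{proof}
For $\cC'\subseteq\cC$ and a set $V_0$ of at most $w$ ports, let $M=\E_S\prod_{c\in\cC':V_c\subseteq S\cup V_0}(1+Y_c)$. We claim that $\E M^\ell\le\ee$.

For $j\le\ell$, Taylor's theorem gives $\E(1+Y_c)^j\le\exp(2\binom j2\nu_c)$. Write $\nu(T)=\sum_{c:V_c\subseteq T}\nu_c$, and expand $M^\ell$ using independent copies $S_1,\dots,S_\ell$ of $S$. This gives
\[
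\E M^\ell\le\E\exp\Big(2\sum_{i<i'}\nu\big((S_i\cap S_{i'})\cup V_0\big)\Big)\le\ee^{w/\ell}\,\E\exp\big(\ell^2\nu(S_1\cap S_2)\big).
\]
The second step uses convexity, and the fact that the cells touching $V_0$ have total variance at most $w\ell^{-3}$. Apply Finner's inequality with $\omega_c=\ell^2\nu_c$ and $F_c=\exp(\mathbf 1[V_c\subseteq S_1\cap S_2])$. The last expectation is then at most $\prod_c(1+2r^{2w})^{\ell^2\nu_c}\le\ee^{2/\ell}$. This proves the claim, and the case $\cC'=\cC$, $V_0=\emptyset$ gives $\E\cL^2\le\ee$.

Order the cells and put $M_c=\E_S\prod_{c'<c:V_{c'}\subseteq S\cup V_c}(1+Y_{c'})$. Adding the cells one at a time shows that
\[
\cL-1=\sum_cr^wM_cY_c .
\]
By the claim, $\Pr[M_c>2]\le\ee\,2^{-\ell}$ for each $c$. The terms $r^wM_c\mathbf 1[M_c\le2]\,Y_c$ are martingale differences bounded by $2\ell^{-2}$, and their conditional variances sum to at most $4\ell^{-3}$. By Freedman's inequality, their sum exceeds $1/(3\ell)$ in absolute value with probability at most $2\ee^{-\Omega(\ell)}$.
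\end{proof}

\subsection{Boosting with Sampled Estimates}

Until the last step of the proof, the database has exactly $n_0$ rows. We set
\[
n_0=\lceil\ell^4\sqrt d/\alpha^2\rceil,\qquad K=n_0/\sqrt d,\qquad J=\lceil\ell^2d/\alpha^2\rceil,\qquad\beta=\ell/\alpha .
\]
The cells are the pairs $c=(f,\iota)\in\cW\times[J]$. A \emph{small database} is one with $\lceil\ell/\alpha^2\rceil$ rows. There are at most $\ee^{2J/\ell}$ of them. By Hoeffding's inequality, one of them answers all of $\cW$ within $\alpha$ of $X$, as in~\cite{BLR13}.

Algorithm~\ref{alg:boost} produces one small database $\hat X_t$ per round. Let $\phi(z)=\min\{1,\max\{0,|z|/\alpha-3\}\}$. For $a\in\R$ define
\[
W_{t,f}(a)=2^{\sum_{t'<t}\phi(f(\hat X_{t'})-a)},\qquad p_{t,f}(a)=\min\{1/2,\ \eta_tW_{t,f}(a)\},
\]
where $\eta_t$ is a scale maintained by the algorithm. The function $p_{t,f}$ is determined by what earlier rounds have published, and its logarithm is $\beta$-Lipschitz.

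\begin{algorithm}[!htb]
\caption{Boosting with sampled estimates}\label{alg:boost}
\begin{algorithmic}[1]
\State Set $\eta_1=1/(10|\cW|)$.
\For{$t=1,\dots,\ell$}
\State Choose a wiring of width $w$, based on what has been published.
\State Each row $i$ opens a secret set $S_i$, containing each port independently with probability $r=d^{-1/(2w)}$.
\For{each cell $c=(f,\iota)$}
\State Let $\hat a_c=\frac1K\sum_if(x_i)\mathbf 1[V_c\subseteq S_i]$, and draw $U_c$ uniformly from $[0,1]$.
\State If $U_c\le p_{t,f}(\hat a_c)$, then $c$ \emph{fires} and publishes $z_c=\hat a_c+\mathrm{Lap}(1/\beta)$. Otherwise it publishes $\bot$.
\EndFor
\State Let $\hat X_t$ be a small database minimizing the largest $|f(\hat X_t)-z_c|$ over fired cells $c=(f,\iota)$.
\State Set $\eta_{t+1}=\eta_tJ/(10\max\{F_t,1\})$, where $F_t$ is the number of fired cells.
\EndFor
\State For each $f$, output a median of $f(\hat X_1),\dots,f(\hat X_\ell)$.
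\end{algorithmic}
\end{algorithm}

We use two wirings. For each $f$, fix a \emph{support} of exactly $k$ columns that determine it.

{\bfseries Separate wiring. }Each cell has one port of its own, so $w=1$.

{\bfseries Shared wiring. }Here $w=k$, and we require $k\le\log d$. In round $t$, column $j$ owns $b_{t,j}=1+\lceil d\varphi_{t,j}\rceil$ ports. For $t=1$, the number $\varphi_{t,j}$ is the fraction of predicates whose support contains $j$. For $t>1$, it is the corresponding fraction of the cells that fired in round $t-1$, or zero if none fired. For each $j$ in the support of $f$, the cell $(f,\iota)$ is attached to port number $\iota\bmod b_{t,j}$ of column $j$. There are at most $(k+2)d$ ports.

\subparagraph*{Analysis.} Let $\pi_{t,f}=\eta_tW_{t,f}(f(X))$ and $\Pi_t=\sum_f\pi_{t,f}$. The \emph{load} of a port is the sum of $\pi_{t,f}$ over the cells $(f,\iota)$ attached to it.

\begin{lemma}\label{lem:boost}
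With either wiring, except with negligible probability, the output has error at most $4\alpha$ and the following hold in every round.
\begin{enumerate}
\item Every cell $c=(f,\iota)$ has $|\hat a_c-f(X)|\le1/(10\beta)$, and at most $2K$ rows contribute to it.
\item $1/12\le\Pi_t\le1/4$.
\item Every port has load at most $12J/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rows contribute to a given cell independently, each with probability $d^{-1/2}$. So $\hat a_c$ has mean $f(X)$ and variance at most $1/K$. Since $K\ge\ell^2\beta^2$, Item 1 follows from the Bernstein and Chernoff bounds.

We prove Item 2 by induction, starting from $\Pi_1=1/10$. Condition on a history satisfying Item 2 in round $t$ and on sets $S_i$ satisfying Item 1. The cells then fire independently, with probabilities within a factor $\ee^{0.1}$ of $\pi_{t,f}$. Except with negligible probability, $F_t$ is within a factor $1.2$ of $J\Pi_t$. Each weight $W_{t,f}$ is multiplied by a number in $[1,2]$. Hence $\Pi_{t+1}\in[1/12,\,0.24]$, and also $F_t\le J$ and $\pi_{t+1,f}\le3\pi_{t,f}$.

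Item 3 is immediate for the separate wiring. For the shared wiring, let $\Pi_{t,j}$ be the sum of $\pi_{t,f}$ over predicates whose support contains $j$. We claim that $\Pi_{t,j}\le6b_{t,j}/d$. This holds for $t=1$, since $\Pi_{1,j}=\varphi_{1,j}/10$. If $\Pi_{t,j}\le1/d$, then $\Pi_{t+1,j}\le3/d$. Otherwise $J\Pi_{t,j}\ge\ell^2$, so except with negligible probability at least $J\Pi_{t,j}/2$ cells containing $j$ fire. Then $\varphi_{t+1,j}\ge\Pi_{t,j}/2\ge\Pi_{t+1,j}/6$, which proves the claim. A port of column $j$ is attached to at most $\lceil J/b_{t,j}\rceil\le2J/b_{t,j}$ cells of each predicate, and Item 3 follows.

It remains to prove accuracy. Except with negligible probability, all Laplace variables are at most $\alpha/2$ in absolute value, so every published $z_c$ is within $\alpha$ of $f(X)$. The minimum defining $\hat X_t$ is then at most $2\alpha$, and $\hat X_t$ has error at most $3\alpha$ on every predicate with a fired cell. Call a small database \emph{bad} if the predicates on which its error exceeds $3\alpha$ have $\pi_t$-mass above $\Pi_t/4$. For a fixed bad database, no cell of these predicates fires with probability at most $\ee^{-J/60}$. By a union bound, $\hat X_t$ is bad with negligible probability.

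Thus $\sum_fW_{t,f}(f(X))$ grows by a factor of at most $5/4$ per round. If some $f$ had error above $4\alpha$ in at least half of the rounds, we would get $2^{\ell/2}\le|\cW|(5/4)^\ell$. This is false by the choice of $\ell$, so every median has error at most $4\alpha$.
\end{proof}

\begin{lemma}\label{lem:private}
With either wiring, Algorithm~\ref{alg:boost} is $(1,\delta_0)$-DP for a negligible $\delta_0$.
\end{lemma}

\begin{proof}
Let $X$ and $X'$ differ in row $i$. We let the observer see everything published, as well as the sets $S_{i'}$ for $i'\ne i$. Given the past, these sets have the same law under $X$ and $X'$.

Fix the view just before the cells publish in round $t$. Let $a_c^0$ be the sum $\hat a_c$ with the term of row $i$ omitted, and let $p_c^0=p_{t,f}(a_c^0)$. These numbers are the same for $X$ and $X'$. Call the view \emph{regular} if $\sum_cp_c^0\le J$ and the $p_c^0$ sum to at most $24J/d$ at every port. We have $|a_c^0-\hat a_c|\le1/K$, so $p_c^0\le2\pi_{t,f}$ on the event of Lemma~\ref{lem:boost}. Under $X$, the view is therefore regular in all rounds except with negligible probability.

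Let $P_0$ be the product law of the cells' publications when the estimates are $a_c^0$. Let $1+Y_c$ be the likelihood ratio of the publication of $c$ with estimate $a_c^0+f(x_i)/K$ against estimate $a_c^0$. Under $P_0$, the $Y_c$ are independent with mean zero. If $c$ fires, the firing probability and the Laplace density each change by a factor of at most $\ee^{\beta/K}$, so $|Y_c|\le4\beta/K$. If it does not, then $|Y_c|\le4p_c^0\beta/K$, because $p_c^0\le1/2$. As $\beta/K\le\alpha/\ell^3$, we obtain
\[
|Y_c|\le\ell^{-2},\qquad\nu_c\le32\,p_c^0\,\alpha^2/\ell^6 .
\]
Since $r^{2w}=1/d$, both sums in Lemma~\ref{lem:amp} are $O(J\alpha^2/(d\ell^6))=O(\ell^{-4})$ for a regular view.

Under $X$, the publications of this round have density $\cL$ with respect to $P_0$, where $\cL$ is as in Lemma~\ref{lem:amp}. Under $X'$ they have an analogous density $\cL'$. By the lemma, both lie in $[1-\frac1{3\ell},1+\frac1{3\ell}]$ outside an event of negligible $P_0$-probability. This event is also negligible under $X$, by the Cauchy--Schwarz inequality and $\E\cL^2\le\ee$. Outside it, $\cL/\cL'\le\ee^{1/\ell}$. Multiplying over the $\ell$ rounds, the likelihood ratio of the entire view is at most $\ee$ except with negligible probability under $X$. This implies the claim.
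\end{proof}

\subsection{Reading Few Entries}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We give one implementation for each term of $Q(k,\alpha)$.

{\bfseries Sharing entries. }If $k\le\log d$, use the shared wiring and read entry $(i,j)$ whenever row $i$ opens a port of column $j$. These entries determine every $\hat a_c$. Except with negligible probability, each round reads at most $2n_0r(k+2)d$ entries. The total is $O(\ell^6d^{3/2-1/(2k)}/\alpha^2)$. If $k>\log d$, then $d^{1/(2k)}\le2$, and we meet the same bound by reading all $n_0d$ entries and using the separate wiring.

{\bfseries Looking ahead. }Use the separate wiring. First read $\lceil K\rceil$ independent random rows in full, and let $\tilde a_f$ be the average of $f$ on them. Except with negligible probability, $|\tilde a_f-f(X)|\le1/(10\beta)$ for all $f$. In each round, draw $U_c$ before computing $\hat a_c$. If $U_c>2p_{t,f}(\tilde a_f)$, publish $\bot$ without reading anything. Otherwise compute $\hat a_c$ and proceed as before.

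Couple this run with Algorithm~\ref{alg:boost} by using the same coins. When the pilot is accurate and Item 1 of Lemma~\ref{lem:boost} holds, we have $p_{t,f}(\hat a_c)\le\ee^{0.2}p_{t,f}(\tilde a_f)$. No skipped cell would have fired, so the two outputs are identical. Given an accurate pilot and a history with $\Pi_t\le1/4$, the cells are evaluated independently, and the expected number evaluated is at most $2\ee^{0.1}J\Pi_t\le J$. Except with negligible probability, each round therefore evaluates at most $2J$ cells, each at a cost of at most $2Kk$. The total is $\lceil K\rceil d+4\ell JKk=O(\ell^7kd/\alpha^4)$.

Run the implementation corresponding to the smaller term of $Q(k,\alpha)$, and halt with an arbitrary output if it is about to exceed its bound. On every input, the result is within negligible total variation distance of Algorithm~\ref{alg:boost}. By Lemmas~\ref{lem:boost} and~\ref{lem:private}, it is $(1,\delta)$-DP and has error at most $4\alpha$ except with negligible probability.

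Finally, given $n\ge4\ell^4\sqrt d/(\eps\alpha^2)\ge2n_0/\eps$ rows, run this algorithm on $n_0$ of them, sampled without replacement. This is $(\eps,\delta)$-DP by Theorem~\ref{thm:tools}. By Hoeffding's inequality, it adds at most $\alpha$ to the error except with negligible probability.
\end{proof}

\begin{remark}
The second implementation uses locality only to evaluate one predicate on one row with $k$ queries. The bound $O(\ell^7kd/\alpha^4)$ therefore holds for every workload of decision trees of depth $k$.
\end{remark}

\end{document}
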